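# Assumption-Free Inference on Intersection Bounds: a Three-Halves Law for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averages of intersection bounds are usually estimated by learning which constraint binds at each covariate value. With sample splitting, the resulting confidence bound is valid however poor the classifier is. This paper asks how much better any other always-valid bound can be. The setting has finitely many outcomes and constraints, a known covariate distribution, and outcome probabilities in the interior of the model. Suppose a valid bound based on $n$ observations comes within $\epsilon\ge 1/n$ of the sharp bound on an otherwise arbitrary class in which the binding constraint is uniformly separated from the rest. Then a list of $\exp(O(n^{3/2}))$ classifiers achieves regret $O(\epsilon\log n)$ throughout the class. Consequently, classification matches the bound, up to a logarithm, with $O(n^{3/2}/\epsilon)$ observations. For Fréchet–Hoeffding bounds the exponent $3/2$ cannot be lowered. For these bounds, at a fixed regret level and slowly vanishing $\epsilon$, the exact exponent is $3/2$ for every margin exponent above one and $2$ for every margin exponent in $(0,1]$.

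## 1 Introduction

Covariates can tighten the bounds on a partially identified parameter considerably. In many models the sharp upper bound is an average of intersection bounds, $\psi=\mathbb E\min_{t\in T}s(t,X)$. Semenova (2023) estimates it by classifying each covariate value according to its binding constraint and averaging the corresponding scores. Every classifier gives an upper bound on $\psi$, so sample splitting yields a confidence bound whose coverage requires nothing of the first stage (Ji, Lei and Spector (2026)). The bound is tight when the classifier is good. This leaves a basic question. Must one be able to learn the binding constraint in order to report a bound that is both tight and valid without assumptions?

The Fréchet–Hoeffding bound shows that the two tasks differ. Let $\tau(x)$ be the conditional effect of a randomized treatment on a binary outcome $S$, with assignment probability $1/2$. The sharp upper bound on the always-takers' share is

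$$\psi=\mathbb ES-\tfrac12\mathbb E|\tau(X)|. \tag{1.1}$$

Suppose there are $m$ equally likely strata and the researcher expects $\tau=\pm1/2$ in each. Learning the signs takes order $m$ observations. However, $|\tau|\ge3\tau^2-4\tau^4$ always holds, with equality at $\pm1/2$. The right side can be estimated from groups of four units in the same stratum, and such groups appear once the sample has order $m^{3/4}$. A valid and nearly sharp bound is thus available long before any classifier is useful.

This paper determines how large such an advantage can be. Outcomes and constraints are finite in number, and the covariate distribution is known. Tightness is required only on a class $\mathcal P$ whose outcome probabilities lie in the interior of the model. No smoothness, sparsity or convexity is imposed on $\mathcal P$, and the confidence bound may be any function of the data.

The first result is a converse to the classification approach. Suppose the binding constraint is uniformly separated from the others on $\mathcal P$, and some valid bound based on $n$ observations has excess length $\epsilon\ge1/n$ there. Then $\exp(O(n^{3/2}))$ classifiers suffice to reach regret $O(\epsilon\log n)$ at every member of $\mathcal P$. Choosing among them takes $O(n^{3/2}/\epsilon)$ observations.

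The second result is a matching construction for (1.1). It uses third-order statistics on a sequence of expander graphs. It shows that the logarithm of the list size can be $n^{3/2-o(1)}$, for excess lengths from a negative power of $\log n$ down to order $n^{-1/2}$. It also shows that the sample size above is optimal up to a factor $n^{o(1)}/\epsilon$. I do not know whether the factor $1/\epsilon$ is needed.

The third result replaces separation by a margin condition with exponent $\beta$. For (1.1), at a fixed regret level and slowly vanishing $\epsilon$, the worst-case sample size for classification is

$$n^{3/2+o(1)}\ \text{ if }\beta>1,\qquad n^{2+o(1)}\ \text{ if }0<\beta\le1. \tag{1.2}$$

The jump occurs exactly at the margin exponent assumed by Semenova (2023).

The paper draws on two literatures.

**Covariate-assisted bounds and optimal values.** Inference on intersection bounds was developed by Chernozhukov, Lee and Rosen (2013). For their averages, and for the closely related optimal policy value, root-$n$ theory is given by Luedtke and van der Laan (2016), Semenova (2023), Levis et al. (2025), Whitehouse et al. (2026) and Khandamiryan and Semenova (2026). Ji, Lei and Spector (2026) establish validity under arbitrary first stages. Ponomarev and Semenova (2024) show that a suboptimal policy can give a tighter confidence bound than the optimal one. This work analyzes procedures built on a first stage. The results below restrict all valid procedures.

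**Certifying versus learning.** Vadhan (2017) and Kothari and Livni (2018) turn tests that distinguish structure from noise into learners. The latter reduction takes an $n$-sample test to a learner using $O(n^3/\epsilon^2)$ samples. It is the closest result I know, although its testing problem differs from the one here. Kong and Valiant (2018) estimate attainable accuracy in linear models from fewer observations than learning requires. Bastani, Bastani and Chen (2026) ask how much easier it is to establish that a good policy exists than to find one, and they prove a polynomial gap for a restricted family of algorithms. Moment matching for nonsmooth functionals is due to Lepski, Nemirovski and Spokoiny (1999). My proof also uses the decomposition of Hoeffding (1948) and the decay of posterior correlations under conditioning (Montanari (2008), Raghavendra and Tan (2012)). The new ingredient is an approximate Stein identity that holds for every prior. It allows second moments to be matched in a class with no product structure.

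Section 2 introduces the model and the main idea. Section 3 states the three-halves law and its sharpness. Section 4 treats general margin exponents. All proofs are in the Appendix.

## 2 Set-Up

The data are i.i.d. copies of $W=(X,Z)$. The covariate $X$ has a known distribution $\mu$ on a standard Borel space $\mathcal X$. The remaining observables $Z$ take values in a finite set $\mathcal Z$. Let $\mathcal B$ be a known closed convex set of probability vectors on $\mathcal Z$. The *model* consists of all distributions $P$ with covariate law $\mu$ whose conditional outcome probabilities $b_P(x)$ lie in $\mathcal B$. Their dependence on $x$ is unrestricted.

**Notation and Definitions.** Let $g_t:\mathcal Z\to\mathbb R$ be known scores, indexed by a finite set $T$ with $|T|\ge2$. Put $\bar g=\max\{1,\max_t\sum_z|g_t(z)|\}$ and

$$s_P(t,x)=\mathbb E_P[g_t(Z)\mid X=x],\qquad \psi(P)=\mathbb E\min_{t\in T}s_P(t,X). \tag{2.1}$$

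Let $t_P(x)$ be a measurable minimizer. The *gap* is

$$\Delta_P(x)=\min_{t\ne t_P(x)}s_P(t,x)-s_P(t_P(x),x).$$

A *classifier* is a measurable map $t:\mathcal X\to T$. Its *regret* is

$$R_P(t)=\mathbb E_P\,g_{t(X)}(Z)-\psi(P)\ge0. \tag{2.2}$$

This is the amount by which the bound based on $t$ fails to be sharp.

**Definition 1 (Classification entropy).** For a subset $\mathcal P$ of the model, $\mathcal H(\delta)$ is the logarithm of the smallest size of a list of classifiers such that every $P\in\mathcal P$ has $R_P(t)\le\delta$ for some $t$ on the list.

**Definition 2 (Margin function).** Let $\omega(\rho)=\sup_{P\in\mathcal P}\mu\{\Delta_P\le\rho\}$. The class is *separated* if there is $\Delta>0$ with $\Delta_P\ge\Delta$ almost surely for every $P\in\mathcal P$.

A bound $\omega(\rho)=O(\rho^\beta)$ is the margin condition of Mammen and Tsybakov (1999). Separation is the condition of Massart and Nédélec (2006).

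### 2.1 Motivating Examples

**Example 2.1. Fréchet–Hoeffding bounds.** Let $Z=(D,S)$, where $S$ is binary and the treatment $D$ is assigned with probability $1/2$. The set $\mathcal B$ contains all laws with this assignment probability. Take $T=\{0,1\}$ and $g_t(Z)=2S\,1\{D=t\}$. Then $\psi(P)$ is the sharp upper bound on $\Pr(S(1)=S(0)=1)$.

Put $Y=(2D-1)(2S-1)$, so that $\tau(x)=\mathbb E[Y\mid X=x]=s_P(1,x)-s_P(0,x)$. Equation (1.1) holds and $\Delta_P=|\tau|$. Writing $\pi=1-2t$,

$$R_P(t)=\tfrac12\mathbb E\big[|\tau(X)|-\pi(X)\tau(X)\big]. \tag{2.3}$$

**Example 2.2. Conditional linear programs.** Let each column of a known matrix $A$ be the law of $Z$ for one latent response type, and let $\mathcal B$ be the convex hull of the columns. The sharp upper bound on the mean of a type characteristic $q$ is

$$\mathbb E\max\{q'y:\ Ay=b_P(X),\ y\ge0\}.$$

By duality this has the form (2.1), with finitely many dual solutions as scores (Semenova (2023)). The bounds of Balke and Pearl (1997), with an instrument assigned with known constant probability, are a special case. The sharp bound is attained by a latent distribution. Hence covering the parameter under every latent distribution is the same as covering $\psi(P)$.

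### 2.2 The main idea

This subsection is informal. Suppose $\mathcal P$ requires very many classifiers, and draw its member $b$ at random. Then $N$ auxiliary observations leave the binding constraint uncertain. Moving $b$ toward its posterior mean raises $\psi$ on average, so a bound that is valid and tight must detect the move.

The move reduces the variance of $b$, which pairs of observations can reveal once $n^2$ exceeds $N$. To hide this, add noise with the posterior covariance. Under separation, $\psi$ is locally linear in $b$, so small noise does not undo the increase. The remaining discrepancy involves triples of observations and has order $n^{3/2}/N$.

## 3 Main Result

### 3.1 Assumptions and the three-halves law

Fix $\alpha\in(0,1/2)$ and $n\ge2$. Let $U=U(W_1,\dots,W_n)$ be a statistic.

**ASSUMPTION 3.1 (Assumption-free validity).** *For every $P$ in the model, $\Pr_P(U\ge\psi(P))\ge1-\alpha$.*

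The sample-split classification bound with a Hoeffding critical value has this property. A procedure that is uniformly asymptotically valid over the model has it for large $n$, after a small increase in $\alpha$.

**ASSUMPTION 3.2 (Excess length).** *For some $\epsilon\in[1/n,1]$ and every $P\in\mathcal P$, $\Pr_P(U\le\psi(P)+\epsilon)\ge1-\alpha$.*

The class $\mathcal P$ is the researcher's working model. The statistic may be tailored to it.

**ASSUMPTION 3.3 (Interior probabilities).** *There is $h\in(0,1]$ such that, for every $P\in\mathcal P$ and almost every $x$, each vector in the affine hull of $\mathcal B$ within sup-distance $h$ of $b_P(x)$ belongs to $\mathcal B$ and has all coordinates at least $h$.*

In Example 2.1 it suffices that $s_P(t,x)\in[4h,1-4h]$.

**Theorem 3.1 (Three-halves law).** *Suppose Assumptions 3.1–3.3 hold. There is a constant $C$, depending only on $\alpha,h,\bar g$ and $|\mathcal Z|$, such that for every $\rho\in(0,h]$,*

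$$\mathcal H(\delta)\le Cn^{3/2}\qquad\text{at}\qquad\delta=C\,\frac{\epsilon+\rho\,\omega(4\bar g\rho)}{\rho^2}\,\log n. \tag{3.1}$$

*In particular, if $\mathcal P$ is separated, then $\mathcal H(C'\epsilon\log n)\le Cn^{3/2}$, where $C'$ also depends on $\Delta$.*

The constants do not involve the covariate space, its dimension or $\mu$. The next corollary turns the list into a confidence bound and derives a necessary condition for each rate of inference.

**Corollary 3.1 (Classification reproduces every valid bound).** *Let $\mathcal P$ be separated and satisfy Assumption 3.3.*

*(a) Suppose Assumptions 3.1 and 3.2 hold. Minimizing the empirical mean of $g_{t(X)}(Z)$ over a suitable list, using $N=\lceil n^{3/2}/\epsilon\rceil$ observations, gives expected regret $O(\epsilon\log n)$ uniformly over $\mathcal P$. With $N$ more observations, the sample-split classification bound is valid on the whole model and has excess length $O(\epsilon\log n)$ on $\mathcal P$.*

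*(b) If valid bounds with excess length $O(n^{-r})$ on $\mathcal P$ exist for all $n$, where $0<r\le1/2$, then as $\delta\to0$,*

$$\mathcal H(\delta)=O\Big(\big(\delta^{-1}\log(1/\delta)\big)^{3/(2r)}\Big).$$

Root-$n$ inference on such a class therefore requires entropy of order at most $\delta^{-3}$, up to logarithms. These are statements about sample size. The list depends on $\mathcal P$, and no claim is made about computing it.

### 3.2 Sharpness (Fréchet–Hoeffding bounds)

**Theorem 3.2 (The exponent is attained).** *Consider Example 2.1 with $\mu$ uniform on $[0,1]$. There is a constant $C$, depending only on $\alpha$, with the following property. Let $K\ge2$ and $\Gamma=\exp(C\log^2K)$, and suppose*

$$n\ge\Gamma,\qquad Cn^{-1/2}\le\epsilon\le1/(16K).$$

*Then there are a finite class $\mathcal P$, separated with $\Delta=1/4$, and a statistic $U$ satisfying Assumptions 3.1–3.3 with $h=1/32$, such that*

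$$\mathcal H(K\epsilon)\ge n^{3/2}/\Gamma.$$

*Moreover, every classifier trained on at most $n^{3/2}/\Gamma$ observations has regret above $K\epsilon$ with probability at least $1/2$, for some $P\in\mathcal P$.*

Take $K=\log^2n$. Then $\Gamma=n^{o(1)}$, and $K\epsilon$ eventually exceeds the regret level in Theorem 3.1. The two entropy bounds therefore match up to a factor $n^{o(1)}$, including at excess length of order $n^{-1/2}$. The class in Theorem 3.2 depends on $n$.

The construction adds strata in which the binding constraint is obvious, but whose effect sizes encode products of the unknown signs. Three observations at a time can check one multiplication. Repeated multiplication amplifies any irregularity in the effect sizes until it contradicts the boundedness of probabilities. This takes the place of the fourth moment in the introductory example.

## 4 Extensions

Suppose $\omega(\rho)=O(\rho^\beta)$. Taking $\rho=h\epsilon^{1/(1+\beta)}$ in (3.1) gives entropy $O(n^{3/2})$ at the regret level

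$$\delta=O\big(\epsilon^{(\beta-1)/(\beta+1)}\log n\big). \tag{4.1}$$

This is informative only for $\beta>1$. The next theorem shows that the restriction is necessary.

**Theorem 4.1 (The quadratic regime).**

*(a) Under Assumptions 3.1–3.3, for every $\rho\in(0,h]$,*

$$\mathcal H\big(C\{\epsilon/\rho+\omega(4\bar g\rho)\}\big)\le Cn^2,$$

*where $C$ depends only on $\alpha,h,\bar g$ and $|\mathcal Z|$.*

*(b) Consider Example 2.1 with $\mu$ uniform on $[0,1]$. There is a constant $C$, depending only on $\alpha$, such that whenever $Cn^{-1/4}\le\epsilon\le1/4$, some finite class $\mathcal P$ and statistic $U$ satisfy Assumptions 3.1–3.3 with $h=1/32$, and*

$$\omega(\rho)\le2\rho\ \text{ for all }\rho,\qquad\mathcal H(1/64)\ge n^2\epsilon^5/C.$$

*Every classifier trained on at most $n^2\epsilon^5/C$ observations has regret above $1/64$ with probability at least $1/2$, for some $P\in\mathcal P$.*

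Part (a) is the simpler, first-order version of Theorem 3.1. Part (b) rests on the fact that a positive density of near-ties gives $\psi$ curvature, which pairs of observations can measure.

To state (1.2) precisely, remain in Example 2.1 with uniform $\mu$ and put $\epsilon_n=\exp(-(\log n)^{1/3})$. Consider all classes that satisfy Assumption 3.3 with $h=1/32$, have $\omega(\rho)\le(4\rho)^\beta$ for all $\rho$, and admit a valid $n$-sample bound with excess length $\epsilon_n$. Let $N_n(\beta)$ be the smallest sample size at which each such class has a learner with regret at most $1/64$ with probability at least $3/4$, at every member.

**Corollary 4.1 (A jump at margin exponent one).**

$$\lim_{n\to\infty}\frac{\log N_n(\beta)}{\log n}=\begin{cases}2,&0<\beta\le1,\\ 3/2,&\beta>1.\end{cases}$$

## Appendix A. Proofs

Identify a member of the model with its density $b(w)$, $w=(x,z)$, relative to the product of $\mu$ and counting measure. Write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ for the inner product and norms under this measure or its square. Random densities are jointly measurable, and their posteriors are given by Bayes' formula.

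For a symmetric function $\phi$ of $n$ observations with values in $[0,1]$, let

$$F(b)=\int\phi(w_1,\dots,w_n)\prod_{i=1}^nb(w_i).$$

This is a polynomial in $b$. At any density $b$, its derivatives obey

$$|F^{(r)}(b)[u_1,\dots,u_r]|\le n^r\prod_{i=1}^r\|u_i\|_1. \tag{A.1}$$

**Lemma A.1 (Posterior Stein identity).** Let $(\iota,b)$ be a random pair, where $\iota$ is a label and $b\ge h$ is a member of the model. Let $N\ge6n$. Draw a sample $\mathbf W$ of size $k$ from $b$. Given $\mathbf W$, draw $(\iota',b')$ from the posterior of $(\iota,b)$, independently of everything else. Put

$$\bar b=\mathbb E[b\mid\mathbf W],\qquad\xi=b-\bar b,\qquad\xi'=b'-\bar b.$$

For some deterministic $k\in[N,2N)$,

$$|\mathbb EF'(b)[\xi]|\le\frac n{\sqrt{hN}}, \tag{A.2}$$

$$\big|\mathbb EF'(b)[\xi]-\mathbb EF''(b)[\xi',\xi']\big|\le\frac{3n^{3/2}}{hN}. \tag{A.3}$$

*Proof of Lemma A.1.* **Step 1. Choice of $k$.** Let $\bar b_k$ and $\Sigma_k(w,w')$ be the posterior mean and covariance of $b$ after $k$ observations. Bayes' formula gives

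$$\bar b_{k+1}(w)-\bar b_k(w)=\Sigma_k(w,W_{k+1})/\bar b_k(W_{k+1}).$$

The predictive density of $W_{k+1}$ is $\bar b_k\le1$, so $\mathbb E\|\bar b_{k+1}-\bar b_k\|^2\ge\mathbb E\|\Sigma_k\|^2$. The left sides sum to at most $\mathbb E\|b\|^2\le1$. Hence some $k\in[N,2N)$ has

$$\mathbb E\|\Sigma_k\|^2\le1/N. \tag{A.4}$$

Fix this $k$ and write $\Sigma=\Sigma_k$. Also, $\mathbb E\|\xi\|^2\le1$.

**Step 2. Two U-statistics.** Let "avg" denote an average over subsets $I\subset\{1,\dots,k\}$. Define

$$\widehat G(w)=n\operatorname*{avg}_{|I|=n-1}\phi(w,W_I),\qquad\widehat H(w,w')=n(n-1)\operatorname*{avg}_{|I|=n-2}\phi(w,w',W_I).$$

Both depend on $\mathbf W$ only. Conditionally on $b$, write the Hoeffding decomposition

$$\phi(w_1,\dots,w_n)=\sum_{I\subset\{1,\dots,n\}}\phi_{|I|}(w_I).$$

Each $\phi_j$, $j\ge1$, integrates to zero against $b$ in every argument. Let $\|\cdot\|_b$ be the $L_2$ norm under products of $b$, and put $v_j=\binom nj\|\phi_j\|_b^2$. Then $\sum_{j\ge1}v_j\le1/4$.

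Let $A_j(w)=\operatorname{avg}_{|I|=j}\phi_{j+1}(w,W_I)$. Given $b$, these functions are orthogonal in mean square, and

$$\mathbb E[\|A_j\|_b^2\mid b]=\binom kj^{-1}\|\phi_{j+1}\|_b^2.$$

Since $\xi$ integrates to zero,

$$F'(b)[\xi]=n\langle A_0,\xi\rangle,\qquad\langle\widehat G,\xi\rangle=n\sum_{j=0}^{n-1}\binom{n-1}j\langle A_j,\xi\rangle,$$

$$\langle\widehat H,\xi\otimes b\rangle=n\sum_{j=0}^{n-1}(n-1-j)\binom{n-1}j\langle A_j,\xi\rangle.$$

The $j=1$ term cancels in the following combination:

$$\langle\widehat H,\xi\otimes b\rangle-(n-2)\langle\widehat G,\xi\rangle-F'(b)[\xi]=\langle r,\xi\rangle,\qquad r=n\sum_{j\ge2}(1-j)\binom{n-1}jA_j. \tag{A.5}$$

Use $\binom{n-1}j=\frac{j+1}n\binom n{j+1}$, $\binom{n-1}j/\binom kj\le(n/N)^j$ and $n/N\le1/6$ to obtain

$$\mathbb E\|r\|_b^2\le n\,\mathbb E\sum_{j\ge2}(j-1)^2(j+1)(n/N)^jv_{j+1}\le n^3/N^2.$$

Because $\mathbb E[\xi\mid\mathbf W]=0$, we have $\mathbb E\langle\widehat G,\xi\rangle=0$ and $\mathbb E\langle\widehat H,\xi\otimes b\rangle=\mathbb E\langle\widehat H,\Sigma\rangle$. Cauchy–Schwarz and $b\ge h$ now give

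$$\big|\mathbb EF'(b)[\xi]-\mathbb E\langle\widehat H,\Sigma\rangle\big|\le\frac{n^{3/2}}{\sqrt h\,N}. \tag{A.6}$$

The same calculation bounds the mean square of $n\sum_{j\ge1}\binom{n-1}jA_j$ by $n^2/N$. Together with $\mathbb E\langle\widehat G,\xi\rangle=0$, this proves (A.2).

**Step 3. Replacing $\widehat H$ by its mean.** The kernel of $F''(b)$ is $H_b=\mathbb E[\widehat H\mid b]$. Since $b'$ is independent of $b$ given $\mathbf W$,

$$\mathbb EF''(b)[\xi',\xi']=\mathbb E\langle H_b,\Sigma\rangle.$$

The kernel $\Sigma$ integrates to zero in each argument. Thus $\langle\widehat H-H_b,\Sigma\rangle=\langle\tilde r,\Sigma\rangle$, where

$$\tilde r(w,w')=n(n-1)\sum_{j\ge1}\binom{n-2}j\operatorname*{avg}_{|I|=j}\phi_{j+2}(w,w',W_I).$$

As in Step 2,

$$\mathbb E\|\tilde r\|_b^2\le n^2\,\mathbb E\sum_{j\ge1}(j+1)(j+2)(n/N)^jv_{j+2}\le2n^3/N.$$

By (A.4), $\mathbb E|\langle\tilde r,\Sigma\rangle|\le\sqrt2\,n^{3/2}/(hN)$. Adding (A.6) proves (A.3). □

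*Proof of Theorem 3.1.* Put $\gamma=1-2\alpha$ and

$$e=\epsilon+2\bar g\rho\,\omega(4\bar g\rho),\qquad N=\Big\lceil\frac{24n^{3/2}}{\gamma h}\Big\rceil,\qquad M=\big\lceil4|\mathcal Z|^{2N}/\gamma\big\rceil.$$

Suppose that $\delta\ge16e$ and $\mathcal H(\delta)>\log(M\lceil2\bar gn+1\rceil)$. The right side is $O(n^{3/2})$. It suffices to deduce that $\delta=O(e\rho^{-2}\log n)$.

**Step 1. A finite subfamily.** Select members of $\mathcal P$ successively, each having regret above $\delta$ for the minimizers of all earlier members. By the definition of $\mathcal H$, at least $M\lceil2\bar gn+1\rceil$ can be selected. Since $|\psi|\le\bar g$ and $\epsilon\ge1/n$, there are a number $u$ and $M$ of these members, $b_1,\dots,b_M$, with minimizers $t_i$ and regrets $R_i$, such that

$$\psi(b_i)\in[u-2\epsilon,u-\epsilon],\qquad R_j(t_i)>\delta\quad\text{for }i<j. \tag{A.7}$$

Modify them on a null set so that Assumption 3.3 holds at every $x$.

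For a classifier $t$, let $\nu_t(x,z)=g_{t(x)}(z)$, and write $\nu_i=\nu_{t_i}$. Suppose $b$ is in the model and $\sup|b-b_i|\le\rho$. Passing from $b_i$ to $b$ changes the difference of any two regression functions by at most $2\bar g\rho$. Separating the points where the gap of $b_i$ exceeds $4\bar g\rho$ from the rest gives

$$\langle\nu_t-\nu_i,b\rangle\ge\tfrac12R_i(t)-e\quad\text{for every classifier }t. \tag{A.8}$$

In particular, $\psi(b)\ge\langle\nu_i,b\rangle-e$.

Let $\phi$ be the symmetrization of $1\{U>u\}$. Assumptions 3.1 and 3.2 give

$$F(b_i)\le\alpha,\qquad F(b)\ge1-\alpha\quad\text{if }\psi(b)>u. \tag{A.9}$$

**Step 2. A random path in the model.** Put $q=\gamma/(40n^2)$ and

$$\lambda=\frac{\rho^2}{64\log(2|\mathcal Z|/q)},\qquad\eta=\lambda/J.$$

The integer $J$ will tend to infinity with everything else fixed. Assume $\eta+\sqrt{2\eta}\le\rho/2$.

Draw $\iota$ uniformly from $\{1,\dots,M\}$ and set $B_0=b_\iota$. Given $B_j$, define the event and the set

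$$E_j=\{\langle\nu_\iota,B_j\rangle\le u+e\},\qquad\mathcal A_j=\{x:\max_z|B_j(x,z)-b_\iota(x,z)|\le\rho/2\}.$$

Outside $E_j$, set $B_{j+1}=B_j$. On $E_j$, apply Lemma A.1 to the conditional law of $(\iota,B_j)$ given $E_j$, using a fresh sample from $B_j$. Denote the resulting objects by $\iota_j',B_j',\xi_j,\xi_j'$, and set

$$B_{j+1}=B_j+1_{\mathcal A_j}\big(-\eta\,\xi_j+\sqrt{2\eta}\,\xi_j'\big). \tag{A.10}$$

The events $E_j$ decrease. By induction, $B_j(x,\cdot)$ lies in the affine hull of $\mathcal B$, and $\sup|B_j-b_\iota|\le\rho$. Assumption 3.3 shows that $B_j$ is in the model and $B_j\ge h$. The construction is therefore well defined.

Given the past and the fresh sample, $\xi_j'$ has mean zero. At a fixed $(x,z)$, the difference $B_j-b_\iota$ is thus a drift of size at most $\lambda\le\rho/4$, plus a martingale with increments at most $\sqrt{2\eta}$. Azuma's inequality gives

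$$\mathbb E\mu(\mathcal A_j^c)\le2|\mathcal Z|\exp\big(-\rho^2/(64\lambda)\big)=q. \tag{A.11}$$

**Step 3. The confidence bound does not detect the path.** Expand $F$ to second order in (A.10). The linear term in $\xi_j'$ has mean zero. We have $\sum_z|\xi_j(x,z)|\le2$, and likewise for $\xi_j'$. By (A.1) and (A.11), deleting the indicators $1_{\mathcal A_j}$ changes the expectation by at most $10n^2q\eta$. Hence (A.3) gives

$$|\mathbb EF(B_{j+1})-\mathbb EF(B_j)|\le\eta\Big(\frac{3n^{3/2}}{hN}+10n^2q\Big)+O(n^3\eta^{3/2})\le\frac{3\gamma\eta}8+O(n^3\eta^{3/2}).$$

Sum over $j<J$. Since $\lambda\le1$, for large $J$ we get $\mathbb EF(B_J)\le\alpha+\gamma/2=1/2$.

Outside $E_J$, Step 1 gives $\psi(B_J)>u$, so $F(B_J)\ge1-\alpha$ by (A.9). Consequently,

$$\Pr(E_j)\ge\Pr(E_J)\ge1-\frac1{2(1-\alpha)}\ge\frac\gamma2\qquad\text{for all }j\le J. \tag{A.12}$$

**Step 4. The target increases along the path.** By (A.12), $\Pr(\iota=i\mid E_j)\le2/(\gamma M)$ for every $i$. The fresh covariates $\mathbf X$ are independent of $(\iota,B_j)$. Bound the likelihood of each outcome sequence $\mathbf z\in\mathcal Z^k$ by one. Writing $p(i\mid\mathbf X,\mathbf z)$ for the posterior probability of label $i$,

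$$\Pr(\iota_j'=\iota\mid E_j)\le\frac2{\gamma M}\,\mathbb E\sum_{\mathbf z}\sum_ip(i\mid\mathbf X,\mathbf z)=\frac{2|\mathcal Z|^k}{\gamma M}\le\frac12.$$

Given $E_j$, the pairs $(\iota,B_j)$ and $(\iota_j',B_j')$ are exchangeable. Thus $\iota<\iota_j'$ with conditional probability at least $1/4$. Exchangeability, (A.8) and (A.7) yield

$$\begin{aligned}-\mathbb E[\langle\nu_\iota,\xi_j\rangle\mid E_j]&=\mathbb E[\langle\nu_\iota,B_j'-B_j\rangle\mid E_j]\\&=\mathbb E[\langle\nu_\iota-\nu_{\iota_j'},B_j'\rangle\mid E_j]\ge\frac\delta8-e\ge\frac\delta{16}.\end{aligned}$$

Together with (A.10)–(A.12), this gives

$$\mathbb E\langle\nu_\iota,B_J-B_0\rangle\ge\lambda\,(\gamma\delta/32-\bar gq).$$

On the other hand, $\langle\nu_\iota,B_j\rangle$ starts at or above $u-2\epsilon$ and stops on first exceeding $u+e$. Its increase is at most $3e+\bar g(\eta+\sqrt{2\eta})$. Let $J\to\infty$ and use $q\le e$ to conclude that

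$$\delta\le\frac{32(3+\bar g)\,e}{\gamma\lambda}. \tag{A.13}$$

This proves (3.1). For a separated class, take $\rho=\min\{h,\Delta/(8\bar g)\}$. □

*Proof of Corollary 3.1.* (a) Take the list from Theorem 3.1, with $\delta=C'\epsilon\log n$. Let $L_t=g_{t(X)}(Z)-g_{t_P(X)}(Z)$, with sample mean $\bar L_t$. We have $|L_t|\le2\bar g$, $\mathbb EL_t=R_P(t)$ and $\mathbb EL_t^2\le4\bar g^2R_P(t)/\Delta$. For a small constant $c>0$, it follows that $\mathbb E\exp(-cL_t)\le\exp(-cR_P(t)/2)$. Jensen's inequality gives

$$\mathbb E\max_t\{R_P(t)/2-\bar L_t\}\le\mathcal H(\delta)/(cN).$$

The empirical minimizer $\hat t$ also has $\mathbb E\bar L_{\hat t}\le\delta$. Hence

$$\mathbb ER_P(\hat t)\le2\delta+2\mathcal H(\delta)/(cN)=O(\epsilon\log n).$$

On the second sample, report the mean of $g_{\hat t(X)}(Z)$ plus $\bar g\sqrt{2\log(2/\alpha)/N}$. Validity follows from (2.2) and Hoeffding's inequality. The excess length follows from Hoeffding's and Markov's inequalities, since $N^{-1/2}\le\epsilon$.

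(b) Apply Theorem 3.1 with $n$ a large multiple of $(\delta^{-1}\log(1/\delta))^{1/r}$. □

The two constructions use the following lemmas.

**Lemma A.2 (Variance of a multilinear average).** Let $\hat a^1,\dots,\hat a^r$, $r\le3$, be independent random vectors. Suppose the coordinates of their means are at most $6$ in absolute value, and $\operatorname{Cov}(\hat a^k)\preceq\sigma_k^2I$. Let $E$ be a set of $r$-tuples in which each index occurs in each position at most $|E|/m$ times. Then

$$\operatorname{Var}\Big(\operatorname*{avg}_{(i_1,\dots,i_r)\in E}\prod_k\hat a^k_{i_k}\Big)\le\frac{6^4}m\Big(\prod_k(1+\sigma_k^2)-1\Big).$$

*Proof of Lemma A.2.* Write each vector as its mean plus a centered error. The centered average is a sum of orthogonal terms, indexed by the nonempty set $I$ of positions that carry errors. The coefficient array of each term has $\ell_1$ norm at most $36$ and largest entry at most $36/m$. Its variance is therefore at most $(6^4/m)\prod_{k\in I}\sigma_k^2$. □

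I apply this lemma to cell means. Split the sample into three parts of size $n'=\lfloor n/3\rfloor$. For a variable $V$ with $|V|\le6$ and disjoint cells of mass $p$, estimate $\mathbb E[V\mid X\in\text{cell}]$ on each part by

$$(n'p)^{-1}\sum_lV_l\,1\{X_l\in\text{cell}\}.$$

Under every member of the model, these estimators are unbiased, with covariance matrix at most $36(n'p)^{-1}I$. A product of cell means is estimated using a different part for each factor.

**Lemma A.3 (Counting).** Suppose each classifier has regret at most $\delta$ for at most a fraction $p$ of a finite class. Then $\mathcal H(\delta)\ge\log(1/p)$. Also, for any learner using $N$ observations, there is a member at which it attains regret at most $\delta$ with probability at most $|\mathcal Z|^Np$.

*Proof of Lemma A.3.* The first claim is a union bound. For the second, average over the class and condition on the covariates and any randomization. The learner then has at most $|\mathcal Z|^N$ possible outputs. □

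In both constructions, a function $\tau$ specifies a member of $\mathcal P$ through $s_P(1,\cdot)=(1+\tau)/2$ and $s_P(0,\cdot)=(1-\tau)/2$. All members have $|\tau|\le3/4$, so Assumption 3.3 holds with $h=1/32$.

*Proof of Theorem 3.2.* **Step 1. The class.** Put

$$w=8K\epsilon\le\tfrac12,\quad\theta=(16K)^{-2},\quad\zeta=(\theta/1000)^2,\quad d=\lceil4/\zeta^2\rceil,\quad\ell=\lceil11\log(1/\theta)\rceil.$$

Marcus, Spielman and Srivastava (2018) prove that for every $d\ge3$ and every finite set $V$, there is a $d$-regular bipartite multigraph between two copies of $V$ whose nontrivial singular values are at most $2\sqrt{d-1}$. For such a graph and any function $f$ on $V$,

$$\Big|\operatorname*{avg}_{\text{edges }(i,j)}f_if_j-\big(\operatorname*{avg}_Vf\big)^2\Big|\le\zeta\max_if_i^2. \tag{A.14}$$

Let $V_0=\{1,\dots,m\}$, with $m$ chosen below. For $l<\ell$, let $V_{l+1}$ be the edge set of such a graph on $V_l$. Using expander edges in place of all pairs is the device behind derandomized squaring (Rozenman and Vadhan (2005)).

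Extend each sign vector $\sigma\in\{\pm1\}^m$ to all layers by setting $\sigma_v=\sigma_i\sigma_j$ for an edge $v=(i,j)$. Divide $[0,1]$ into two groups of cells:

- There are $m$ *target* cells, each of mass $w/m$. On target cell $i$, put $\tau=\sigma_i/2$.
- The remaining region $\mathcal X_0$ consists of equal *auxiliary* cells, indexed by the disjoint union of $V_0,\dots,V_\ell$. On auxiliary cell $v$, put $\tau=1/2+\sigma_v/4$.

These $2^m$ distributions form $\mathcal P$. Each has $|\tau|\ge1/4$.

**Step 2. A deterministic implication.** Now let $P$ be any member of the model. Let $a_v$ be the mean of $4Y-2$ on auxiliary cell $v$. Let $y_i$ be the mean of $2Y$ on target cell $i$. Then $|a_v|\le6$ and $|y_i|\le2$. Consider the $2\ell+2$ quantities

$$Q_l=\operatorname*{avg}_{v\in V_l}a_v^2,\qquad\Theta_l=\operatorname*{avg}_{v=(i,j)\in V_{l+1}}a_va_ia_j,\qquad\Lambda=\operatorname*{avg}_{i\in V_0}y_ia_i. \tag{A.15}$$

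All equal one on $\mathcal P$. I claim that if all are within $\zeta$ of one, then

$$\operatorname{avg}|y_i|\ge1-4\sqrt\theta. \tag{A.16}$$

Apply (A.14) to $f=a^2$. For each $l<\ell$,

$$\operatorname*{avg}_{v=(i,j)\in V_{l+1}}(a_v-a_ia_j)^2\le Q_{l+1}-2\Theta_l+Q_l^2+6^4\zeta\le1302\zeta.$$

Let $M_l=\operatorname{avg}_{V_l}|a_v|$. Cauchy–Schwarz and (A.14) with $f=|a|$ give

$$M_{l+1}\le M_l^2+36\zeta+37\sqrt\zeta\le M_l^2+\theta/25.$$

Also $M_l\ge Q_l/6\ge1/7$. Thus, whenever $1-M_l\ge\theta$,

$$1-M_{l+1}\ge(1-M_l)(1+M_l)-\theta/25\ge1.1\,(1-M_l).$$

If $1-M_0\ge\theta$, this would give $1-M_\ell\ge1.1^\ell\theta>1$, which is impossible. Hence

$$\operatorname*{avg}_{V_0}(|a_i|-1)^2=Q_0-2M_0+1\le3\theta.$$

It follows that $\operatorname{avg}|y_i|\ge\Lambda-2\sqrt{3\theta}\ge1-4\sqrt\theta$, which proves (A.16).

**Step 3. The confidence bound.** Put $\kappa=d^\ell=\exp(O(\log^2K))$. There are at most $2m\kappa$ auxiliary cells, and $w\ge n^{-1/2}$. By Lemma A.2, the quantities (A.15) have unbiased estimators whose variances, under every member of the model, are

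$$O\Big(\frac\kappa n+\frac{\kappa^3m^2}{n^3}+\frac1{\sqrt n}+\frac{\kappa m}{n^{3/2}}\Big).$$

Take $m=24\lceil n^{3/2}/\Gamma\rceil$, and make the constant in $\Gamma$ large. By Chebyshev's inequality, all the estimators are within $\zeta/2$ of their means with probability at least $1-\alpha/2$.

Let $G$ be the event that all the estimates are within $\zeta/2$ of one. Let $\widehat\psi_0$ be the sample mean of $S-\frac12Y1\{X\in\mathcal X_0\}$, with expectation $\psi_0$. Choose $c_\alpha$ so that $|\widehat\psi_0-\psi_0|\le c_\alpha n^{-1/2}$ with probability at least $1-\alpha/2$. Define

$$U=\widehat\psi_0+c_\alpha n^{-1/2}-\frac w4(1-4\sqrt\theta)\,1_G.$$

By (1.1) and Jensen's inequality, every member of the model satisfies

$$\psi(P)\le\psi_0-\frac w4\operatorname{avg}|y_i|.$$

Both accuracy events hold together with probability at least $1-\alpha$. On them, $G$ implies (A.16), so $U\ge\psi(P)$ whether or not $G$ occurs. This verifies Assumption 3.1.

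For $P\in\mathcal P$ we have $\psi(P)=\psi_0-w/4$, and the accuracy events imply $G$. Then

$$U-\psi(P)\le2c_\alpha n^{-1/2}+w\sqrt\theta\le\epsilon,$$

provided $C\ge4c_\alpha$. This verifies Assumption 3.2.

**Step 4. Classification is hard.** For a classifier, let $\bar\pi_i\in[-1,1]$ be the average of $\pi$ on target cell $i$. By (2.3), its regret is at least $(w/4)(1-\operatorname{avg}\sigma_i\bar\pi_i)$. Regret at most $K\epsilon=w/8$ requires $\operatorname{avg}\sigma_i\bar\pi_i\ge1/2$. By Hoeffding's inequality, this holds for at most a fraction $\exp(-m/8)$ of sign vectors. Lemma A.3 completes the proof, since $4^{m/24}\exp(-m/8)\le1/2$. □

*Proof of Theorem 4.1.* (a) Repeat the proof of Theorem 3.1 without the noise term in (A.10). Take $\lambda=\rho/2$ and $N=\lceil64n^2/(\gamma^2h)\rceil$. Now $\mathcal A_j=\mathcal X$ throughout. In Step 3, (A.2) bounds the change in $\mathbb EF$ per step by $\gamma\eta/8+O(n^2\eta^2)$. The rest is unchanged, and (A.13) gives $\delta=O(e/\rho)$.

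(b) **Step 1. The class.** Divide $[0,1]$ into $m$ equal strata. Let $v\in[-1/2,1/2]$ be the rescaled position within a stratum. For $\sigma\in\{\pm1\}^m$, put $\tau=v+\sigma_i/4$ on stratum $i$. Then $\omega(\rho)\le2\rho$ and $\mathbb E|\tau|=5/16$.

Let $\bar\pi_i$ be the average of a classifier's $\pi$ on stratum $i$. Since $\mathbb E[\pi v]\le1/4$, equation (2.3) shows that regret at most $1/64$ requires $\operatorname{avg}\sigma_i\bar\pi_i\ge1/8$. This holds for at most a fraction $\exp(-m/128)$ of the class.

**Step 2. A deterministic implication.** Divide each stratum into $k=\lceil12/\epsilon\rceil$ equal cells. For any member of the model, let $\bar\tau$ and $\bar v$ denote cell averages, and let $a$ be the stratum average of $\tau$. Put

$$Q_1=\mathbb Ea^2,\qquad Q_2=\mathbb E(\bar\tau-\bar v)^2.$$

Both equal $1/16$ on $\mathcal P$. Suppose both are within $\zeta=\epsilon^2/100$ of $1/16$. Since $\mathbb E(\bar\tau-\bar v-a)^2=Q_2-Q_1$,

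$$r:=\mathbb E|\bar\tau-v-a|\le\sqrt{2\zeta}+1/k.$$

For $|a|\le1$, direct integration over $v\in[-1/2,1/2]$ gives

$$\int|v+a|\,dv=\frac14+a^2-2\int(|v+a|-1)_+\,dv.$$

As $|\bar\tau|\le1$, the last integral has average at most $r$. Therefore

$$\mathbb E|\tau|\ge\mathbb E|\bar\tau|\ge\tfrac14+Q_1-3r\ge\tfrac5{16}-\epsilon.$$

**Step 3. The confidence bound.** By Lemma A.2, $Q_1$ and $Q_2$ have unbiased estimators with variance $O(1/n+mk/n^2)$. Take $m=\lfloor cn^2\epsilon^5\rfloor$ with $c$ small, and then take $C$ large. Both estimators are accurate to $\zeta/2$ with probability at least $1-\alpha/2$.

Let $G$ be the event that both estimates lie within $\zeta/2$ of $1/16$. With $\bar S$ the sample mean of $S$, put

$$U=\bar S+c_\alpha n^{-1/2}-\tfrac12\big(\tfrac5{16}-\epsilon\big)1_G.$$

As in Step 3 of the preceding proof, $U$ is valid on the model. On $\mathcal P$, its excess length is at most $\epsilon/2+2c_\alpha n^{-1/2}\le\epsilon$. Lemma A.3 gives the remaining claims. □

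*Proof of Corollary 4.1.* For $\beta>1$, (4.1) gives lists of log-size $O(n^{3/2})$ at a regret level tending to zero. For any $\beta>0$, Theorem 4.1(a) with $\rho=h\sqrt{\epsilon_n}$ gives such lists of log-size $O(n^2)$. By Hoeffding's inequality, empirical minimization over a list reaches regret $1/64$ with probability $3/4$ from a sample proportional to its log-size plus one. This proves the upper bounds.

For $\beta\le1$, the class in Theorem 4.1(b) satisfies the margin restriction and requires $n^2\epsilon_n^5/C=n^{2-o(1)}$ observations. For $\beta>1$, use Theorem 3.2 with $K=1/(64\epsilon_n)$. Its class satisfies the margin restriction because $\Delta=1/4$, and $\Gamma=\exp(O((\log n)^{2/3}))=n^{o(1)}$. □

## References

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92:1171–1176.

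Bastani, H., Bastani, O., and Chen, S. (2026). A hierarchy of policy learning problems. arXiv:2607.03385.

Chernozhukov, V., Lee, S., and Rosen, A. (2013). Intersection bounds: Estimation and inference. *Econometrica*, 81:667–737.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325.

Ji, W., Lei, L., and Spector, A. (2026). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, revised version.

Khandamiryan, G. and Semenova, V. (2026). Adaptive estimation of aggregated values of conditional linear programs. arXiv:2606.08359.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*.

Kothari, P. K. and Livni, R. (2018). Agnostic learning by refuting. *Innovations in Theoretical Computer Science*. arXiv:1709.03871.

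Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Levis, A. W., Bonvini, M., Zeng, Z., Keele, L., and Kennedy, E. H. (2025). Covariate-assisted bounds on causal effects with instrumental variables. *Journal of the Royal Statistical Society, Series B*.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *The Annals of Statistics*, 44:713–742.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *The Annals of Statistics*, 27:1808–1829.

Marcus, A. W., Spielman, D. A., and Srivastava, N. (2018). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing*, 47:2488–2509.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *The Annals of Statistics*, 34:2326–2366.

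Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403.

Ponomarev, K. and Semenova, V. (2024). On the lower confidence band for the optimal welfare in policy learning. arXiv:2410.07443.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *ACM-SIAM Symposium on Discrete Algorithms*.

Rozenman, E. and Vadhan, S. (2005). Derandomized squaring of graphs. *APPROX-RANDOM*.

Semenova, V. (2023). Adaptive estimation of intersection bounds: a classification approach. arXiv:2303.00982, first version.

Vadhan, S. (2017). On learning vs. refutation. *Conference on Learning Theory*.

Whitehouse, J., Chen, Q., Austern, M., and Syrgkanis, V. (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780, revised version.
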